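# A Note on Inverse Images of Language Classes with Few Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa observed that his preservation theorem for finite elasticity has no analogue for identifiability. We measure the extent of this failure. Every countable class of non-empty languages is the inverse image, under one fixed finite-valued onto relation, of a class that is ineffectively identifiable without any mind change. The number of values that such a relation needs on the first $n$ strings is $\log_2\alpha(n)+O(1)$, where $\alpha$ is the inverse of the hyper-Ackermann function. For onto relations with at most $k$ values, we determine up to an additive constant how many mind changes are needed when the inverse image consists of all non-empty languages with at most $N$ elements.

*Keywords and Phrases:* finite-valued relation, finite identification, mind changes, Higman's Lemma, Ramsey's Theorem.

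Given a relation $R\subseteq\mathbf S\times\mathbf U$, we write $R(s)=\{\,u\mid Rsu\,\}$ and call the elements of $R(s)$ the *analyses* of $s$. The relation is *finite-valued* if every $R(s)$ is finite, and *$k$-valued* if every $R(s)$ has at most $k$ elements. For $M\subseteq \mathbf U$ and $\mathcal M\subseteq\mathrm{pow}(\mathbf U)$, put

$$R^{-1}[M]=\{\,s\mid R(s)\cap M\neq\emptyset\,\},\qquad R^{-1}[\mathcal M]=\{\,R^{-1}[M]\mid M\in\mathcal M\,\}.$$

Kanazawa (1994), building on Wright (1989) and generalizing Moriyama and Sato (1993), proved that $R^{-1}[\mathcal M]$ inherits finite elasticity from $\mathcal M$ whenever $R$ is finite-valued. He also showed that identifiability in the limit from positive data (Gold 1967) is not inherited: under the relation $R(s)=\{2s,2s+1\}$, a certain identifiable class has an unidentifiable inverse image. This leaves room for a weaker theorem, one that assumes a strong form of identifiability of $\mathcal M$ and concludes with some restriction, however mild, on $R^{-1}[\mathcal M]$.

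The present note determines how much room there is. Assume that $\mathcal M$ is identifiable with a fixed number of mind changes, and that every element of $\mathbf U$ is an analysis of something. If $R$ is $k$-valued, there is indeed a restriction: $R^{-1}[\mathcal M]$ cannot contain all non-empty finite languages. This remains true when the number of analyses grows slowly enough. Beyond a threshold, which we locate to within one analysis per string, every restriction other than countability disappears, even if no mind change is allowed. The threshold grows more slowly than the inverse of Ackermann's function.

The closest later work is that of Charikar, Kleinberg and Pabbaraju (2026a, 2026b), who annotate the strings of each language with colors. They show that one bit per string makes any countable class of *infinite* languages identifiable in the limit. Their lower bounds concern colorings that are constructive and independent of the class, or colorings of all prefixes of a string. Here the annotation is arbitrary, the number of mind changes is bounded, and the whole difficulty lies with the finite languages. We reduce the problem, in both directions, to the length of bad sequences in Higman's (1952) Lemma.[1]

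[1] Lemmas 5 and 6 adapt known methods: the order type computation of de Jongh and Parikh (1977), the upper bounds of Cichon and Tahhan Bittar (1998) and Schmitz and Schnoebelen (2011), and the coding of ordinal computations by words of Chambart and Schnoebelen (2008). We give proofs because we need prescribed word lengths, ordered alphabets, and constants independent of the alphabet.

From now on $\mathbf S=\{1,2,3,\dots\}$, which may be thought of as the strings over an alphabet in length-lexicographic order. Languages are non-empty sets. All relations are finite-valued and *onto*, that is, $\mathbf U=\bigcup_sR(s)$.[2] We call $R$ *disjoint* if the sets $R(s)$ are pairwise disjoint, as they are when $Rsu$ means that $s$ is the yield or the homomorphic image of $u$. We call $\mathcal M$ *unambiguous* if $|M\cap R(s)|\le1$ for all $M\in\mathcal M$ and all $s$.

[2] Without this assumption, one could add to each $M$ a name for $M$ that is not an analysis of anything, and the questions below would be trivial.

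A *learner* reads an enumeration of a language and, after each item, either conjectures a language or abstains. As in Kanazawa's counterexample, it need not be computable. It identifies $\mathcal M$ *with $m$ mind changes* if, on every enumeration of every $M\in\mathcal M$, it makes a conjecture, changes its conjecture at most $m$ times, and ends up with $M$. Three elementary facts will be used.

- **(i)** If every $M\in\mathcal M$ has a finite subset contained in no other member of $\mathcal M$, then no mind change is needed. The learner waits for that subset (Mukouchi 1992, Lange and Zeugmann 1992).
- **(ii)** If $\mathcal M$ contains a chain $M_0\subsetneq\dots\subsetneq M_{m+1}$, then $m$ mind changes do not suffice. Enumerate each $M_i$ in turn until it is conjectured.
- **(iii)** If $\mathcal M$ consists of finite sets and contains no such chain, then $m$ mind changes suffice. The learner conjectures the set of items read whenever this set belongs to $\mathcal M$.

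For limit ordinals below $\omega^{\omega^\omega}$, written in Cantor normal form, let

$$(\gamma+\omega^{\delta+1})[x]=\gamma+\omega^\delta\cdot(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}\quad(\lambda\text{ a limit}).$$

The *Hardy functions* and the *fast-growing functions* are given by

$$H_0(x)=x,\quad H_{\beta+1}(x)=H_\beta(x+1),\quad H_\lambda(x)=H_{\lambda[x]}(x),\qquad F_\delta=H_{\omega^\delta}.$$

Thus $F_1(x)=2x+1$ and $F_{\delta+1}(x)=F_\delta^{\,x+1}(x)$, where the superscript denotes iteration. The function $F_\omega$ is a version of Ackermann's function, and $A(j)=F_{\omega^j}(j)$ is the *hyper-Ackermann function*. Put

$$\alpha(n)=\min\{\,j\ge2\mid n\le A(j)\,\},\qquad \iota_j(N)=\min\{\,t\ge0\mid N\le F_{\omega^j}^{\,t}(1)\,\}.$$

**Theorem 1** *Let $R$ be a disjoint relation with $|R(s)|\ge\log_2(\alpha(s)+10)$ for all $s$. Then every countable class of non-empty subsets of $\mathbf S$ equals $R^{-1}[\mathcal M]$ for some $\mathcal M$ that is identifiable with no mind change. If $|R(s)|\ge\alpha(s)+9$ for all $s$, then $\mathcal M$ can be taken to be unambiguous.*

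**Theorem 2** *For every $m$, the following holds for all sufficiently large $n$. Let $R$ be an onto relation with $|R(s)|\le k$ for all $s\le n$, and let $\mathcal M$ be identifiable with $m$ mind changes. If $R^{-1}[\mathcal M]$ contains all non-empty subsets of $\{1,\dots,n\}$, then $k\ge\log_2(\alpha(n)+1)$. If moreover $\mathcal M$ is unambiguous, then $k\ge\alpha(n)$.*

When rounded up to integers, the two logarithmic bounds differ by at most one once $\alpha(n)\ge8$. They coincide unless $\alpha(n)$ is one of the nine numbers immediately below a power of two.

The third theorem fixes the number of analyses and counts the mind changes. Let $\mu(k,N)$ be the least $m$ such that the class of all non-empty subsets of $\mathbf S$ with at most $N$ elements equals $R^{-1}[\mathcal M]$, for some $k$-valued onto $R$ and some $\mathcal M$ identifiable with $m$ mind changes. Define $\mu'(k,N)$ in the same way, with $\mathcal M$ required to be unambiguous.

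**Theorem 3** *For all $k\ge2$ and $N\ge1$,*

$$-2\le\mu(k,N)-\iota_{2^k-2}(N)\le22\qquad\text{and}\qquad-2\le\mu'(k,N)-\iota_{k-1}(N)\le22 .$$

Without annotation, this class needs $N-1$ mind changes. One bit per string lowers the number to $\iota_1(N)+O(1)$, the iterated inverse Ackermann function, and no further.

We begin with some facts about the Hardy functions (see Fairtlough and Wainer 1998). Each $H_\beta$ is increasing, and $H_\beta(x)>x$ if $\beta>0$. The function $F_\omega$ eventually dominates every primitive recursive function. If no exponent of $\gamma$ is smaller than an exponent of $\beta$, then

$$H_{\gamma+\beta}=H_\gamma\circ H_\beta. \tag{1}$$

Let $\mathrm{coef}(\beta)$ be the largest coefficient in the Cantor normal forms of $\beta$ and of its exponents, with $\mathrm{coef}(0)=0$. Then

$$\beta\le\gamma\ \text{ and }\ \mathrm{coef}(\beta)\le x\quad\text{imply}\quad H_\beta(x)\le H_\gamma(x). \tag{2}$$

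This follows by induction on $\gamma$, once we know that $\beta<\gamma[x]$ when $\gamma>\beta$ is a limit. To check that, write $\gamma=\gamma'+\omega^\delta$. We may assume that $\beta=\gamma'+\beta'$ with $0<\beta'<\omega^\delta$. If $\delta=\delta'+1$, the bound on coefficients gives $\beta'<\omega^{\delta'}\cdot(x+1)$. If $\delta=\delta'+\omega^{i+1}$, it shows that the leading exponent of $\beta'$ is less than $\delta'+\omega^i\cdot(x+1)$.

By (2), $F_{\omega^{j+1}}(1)\ge F_{\omega^j+1}(1)=F_{\omega^j}(F_{\omega^j}(1))$ for $j\ge1$. Since $F_\omega(1)=7$, we obtain

$$F_{\omega^j}(1)\ge j+6\qquad\text{and}\qquad F_{\omega^{j+1}}(1)\ge A(j)\qquad(j\ge1). \tag{3}$$

For words over a partially ordered alphabet, we write $a_1\dots a_r\preceq b_1\dots b_t$, and say that the first *embeds* in the second, if there are $i_1<\dots<i_r$ with $a_l\le b_{i_l}$ for all $l$. A *chain* in a sequence of words is a subsequence in which each word embeds in the next. The sequence is *bad* if it has no chain of two words. Let $Q_k$ be the alphabet of non-empty subsets of $\{1,\dots,k\}$, ordered by inclusion.

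Applying the finite version of Ramsey's (1930) Theorem $N$ times gives a non-decreasing primitive recursive function $r(N,c)$ with the following property. Suppose that $n\ge r(N,c)$ and that each non-empty $X\subseteq\{1,\dots,n\}$ with $|X|\le N$ is assigned a word of length $|X|$ over $c$ letters. Then there is an $N$-element set on whose subsets the assigned word depends only on $|X|$.

**Lemma 4** *Let $|R(s)|\le k$ for all $s\le n$, and let $\mathcal M$ be identifiable with $m$ mind changes. Put $c=2^k-1$, or $c=k$ if $\mathcal M$ is unambiguous. Suppose that $n\ge r(N,c)$ and that $R^{-1}[\mathcal M]$ contains all non-empty subsets of $\{1,\dots,n\}$ with at most $N$ elements. Then there are words $p_1,\dots,p_N$ over $c$ letters of $Q_k$, with $|p_i|=i$, that contain no chain of $m+2$ words.*

*Proof.* Number the elements of each $R(s)$ consecutively from 1. For each set $X=\{s_1<\dots<s_i\}$ in question, choose $M_X\in\mathcal M$ with $R^{-1}[M_X]=X$. Assign to $X$ the word whose $l$-th letter is the set of numbers of the elements of $M_X\cap R(s_l)$. These letters are non-empty, and they are singletons in the unambiguous case. Take an $N$-element set $Z$ all of whose $i$-element subsets receive the same word $p_i$, for $1\le i\le N$.

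Suppose that $i<i'$ and $p_i\preceq p_{i'}$, and let $Y\subseteq Z$ have $i'$ elements. The positions used by the embedding pick out an $i$-element set $X\subseteq Y$ such that $M_X\cap R(s)\subseteq M_Y$ for all $s\in X$. Since $R$ is onto, every $u\in M_X$ lies in some $R(s)$, and this $s$ belongs to $R^{-1}[M_X]=X$. Hence $M_X\subseteq M_Y$. The inclusion is proper because $X\ne Y$.

Working downward from the longest word, we could therefore turn a chain of $m+2$ words into a chain of $m+2$ members of $\mathcal M$. This is excluded by (ii). ∎

**Lemma 5** *Let $p_1,\dots,p_N$ be words over $c\ge2$ letters, with $|p_i|=i$, that contain no chain of $m+2$ words. Then $N<F_{\omega^{c-1}}^{\,m+1}(4)$.*

*Proof.* Let $Q$ be the alphabet. A *product* is an expression

$$P=u_0\Gamma_1^*u_1\dots\Gamma_d^*u_d,$$

where $d\ge 0$, the $u_l$ are words, and the $\Gamma_l$ are non-empty subsets of $Q$. Its *weight* $\rho(P)$ is the natural sum of the ordinals $\omega^{|\Gamma_l|-1}$.

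Let $w=u_0w_1u_1\dots w_du_d\in P$. Suppose that $v=u_0v_1u_1\dots v_du_d\in P$ does not have $w$ as a subsequence. Then some $w_l=a_1\dots a_t$ is not a subsequence of $v_l$. Matching letters greedily from the left, we find that

$$v_l\in(\Gamma_l-\{a_1\})^*\,a_1\,(\Gamma_l-\{a_2\})^*\dots a_{e-1}\,(\Gamma_l-\{a_e\})^*$$

for some $e$ with $1\le e\le t$. Substitute this expression for $\Gamma_l^*$ in $P$, deleting any factor $\emptyset^*$. As $l$ and $e$ vary, we obtain at most $|w|$ products that cover all such $v$. Each has smaller weight than $P$ and at most $d+|w|$ stars. We call this *splitting $P$ at $w$*.

Let the *type* of $p_i$ be the length of the longest chain ending in $p_i$. There are at most $m+1$ types, and no word is a subsequence of a later word of the same type. For each of the $m+1$ types we keep a list of products, initially just $Q^*$. At step $i$, we take a product containing $p_i$ from the list for its type and replace it by the result of splitting it at $p_i$. Each list continues to cover all later words of its type, so all $N$ steps can be carried out.

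The first $i$ steps create at most $1+\dots+i<2^i$ products, each with at most $1+(1+\dots+i)\le2^i$ stars. Let $\gamma_i$ be the natural sum of the ordinals $\omega^{1+\rho(P)}$, over all entries $P$ of all lists after step $i$. With $\theta=\omega^{\omega^{c-1}}$, we have

$$\theta\cdot(m+1)=\gamma_0>\gamma_1>\dots>\gamma_N .$$

All these ordinals are multiples of $\omega$, so $\gamma_{i+1}+\omega\le\gamma_i$. Write $\gamma_i=\theta\cdot b_i+\gamma_i'$ with $\gamma_i'<\theta$. Only newly created products contribute to $\gamma_i'$, so $\mathrm{coef}(\gamma_i'+\omega)\le2^{i+1}$.

For $i<N$, we can write $\gamma_i=\theta\cdot b_{i+1}+\eta$ with $\eta\ge\gamma_{i+1}'+\omega$. By (1) and (2),

$$H_\eta(2^{i+2})\ge H_{\gamma'_{i+1}+\omega}(2^{i+2})\ge H_{\gamma'_{i+1}}(2^{i+3}).$$

Applying $H_{\theta\cdot b_{i+1}}$ to both sides gives $H_{\gamma_i}(2^{i+2})\ge H_{\gamma_{i+1}}(2^{i+3})$. Therefore

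$$N<2^{N+2}\le H_{\gamma_N}(2^{N+2})\le H_{\gamma_0}(4)=F_{\omega^{c-1}}^{\,m+1}(4).\qquad∎$$

We next construct long bad sequences. For $\beta=\omega^{\delta_1}+\dots+\omega^{\delta_t}$ with $\omega^\omega>\delta_1\ge\dots\ge\delta_t$, let $\|\beta\|$ be $t$ plus the sum of all coefficients of $\delta_1,\dots,\delta_t$. The definition of $\lambda[x]$ shows that $\|\lambda[x]\|\le(x+1)\|\lambda\|$.

**Lemma 6** *Let $j,x\ge1$, let $\beta<\omega^{\omega^j}$, and let $f\ge\max(\|\beta\|,x+1)$ be an integer. Over the alphabet $0<1<\dots<j$, there is a bad sequence of words $p_n$, indexed by $8f\le n<8(H_\beta(x)+2)$, such that $p_n$ has length $n$ and contains the letter $j$.*

*Proof.* We first code each $\gamma<\omega^{\omega^j}$ by a word $e_j(\gamma)$ over $\{0,\dots,j\}$. For $\gamma<\omega$, let $e_0(\gamma)=0^\gamma$. For $j\ge1$, put $B=\omega^{\omega^{j-1}}$ and expand

$$\gamma=B^d\cdot\gamma_d+\dots+B\cdot\gamma_1+\gamma_0,$$

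where all $\gamma_l<B$, and $\gamma_d\ne0$ if $d>0$. Let

$$e_j(\gamma)=e_{j-1}(\gamma_d)\;j\;e_{j-1}(\gamma_{d-1})\;j\;\dots\;j\;e_{j-1}(\gamma_0).$$

Since $\|\gamma\|\ge d+\sum_l\|\gamma_l\|$, induction on $j$ gives $|e_j(\gamma)|\le\|\gamma\|$. Moreover,

$$e_j(\gamma)\preceq e_j(\gamma')\quad\text{implies}\quad\gamma\le\gamma'. \tag{4}$$

This is clear for $j=0$. For $j\ge1$, the letter $j$ can only be sent to $j$, so the degrees satisfy $d\le d'$. If $d<d'$, then $\gamma<\gamma'$. If $d=d'$, the occurrences of $j$ are matched in order, and induction gives $\gamma_l\le\gamma_l'$ for every $l$.

Now follow the computation of $H_\beta(x)$. Let $(\beta_0,x_0)=(\beta,x)$. Let $(\beta_{i+1},x_{i+1})$ be $(\gamma,x_i+1)$ if $\beta_i=\gamma+1$, and $(\beta_i[x_i],x_i)$ if $\beta_i$ is a limit. The ordinals decrease strictly until $\beta_T=0$, at which point $x_T=H_\beta(x)$.

Put $f_0=f$ and $f_{i+1}=f_i^2$. By induction, $\|\beta_i\|\le f_i$ and $x_i+1\le f_i$. In particular, $f_{T+1}\ge H_\beta(x)+2$.

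Let $0\le i\le T$ and $8f_i\le n<8f_{i+1}$. As $8f_{i+1}<(3f_i)^2$, we can write

$$8f_{i+1}-1-n=3f_i\,u+v\qquad\text{with }0\le u,v<3f_i .$$

Define

$$p_n=e_j(\beta_i)\;j\;0^u\;j\;0^v\;j\;0^w,$$

choosing $w$ to make the length $n$. This is possible because the part before $0^w$ has length at most $7f_i+1\le n$.

Suppose that $n<n'$ and $p_n\preceq p_{n'}$, and let $i',u',v'$ belong to $n'$. Since $\beta_i\ge\beta_{i'}$, the word $p_n$ has at least as many occurrences of $j$ as $p_{n'}$. So the two words have equally many, and these are matched in order. It follows that $e_j(\beta_i)\preceq e_j(\beta_{i'})$, $u\le u'$ and $v\le v'$. By (4), $i=i'$. But then $n\ge n'$, a contradiction. ∎

**Lemma 7** *Let $j\ge4$. Over the alphabet $0<1<\dots<j+2$, there is a bad sequence of words $p^{(j)}_n$, indexed by $1\le n\le F_{\omega^{j-1}}(1)$, such that $p^{(j)}_n$ has length $n$ and contains a letter other than $0$.*

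*Proof.* For $n\ge16$, use Lemma 6 with $\beta=\omega^{\omega^{j-1}}$, $x=1$ and $f=2$. Let the first word be the letter $j+2$, and let the second be $(j+1)(j+1)$. For $3\le n\le15$, take $(j+1)\,a_n\,b_n\,0^{n-3}$, where $(a_n,b_n)$ runs in decreasing lexicographic order through thirteen of the fifteen pairs with $4\ge a\ge b\ge0$.

Counting the occurrences of $j+1$ and $j+2$ rules out every embedding of one of these fifteen words in a later word, except possibly when $3\le n<n'\le15$. In that case the letters of both words are non-increasing. An embedding would thus give $a_n\le a_{n'}$ and $b_n\le b_{n'}$, contrary to the choice of the pairs. ∎

To pass from words back to languages, let $R$ be disjoint. Suppose that each $s$ has a linearly ordered set $C_s$ of *colors*, with $|C_s|\le2^{|R(s)|}-1$. Choose distinct non-empty sets $E_s(a)\subseteq R(s)$, for $a\in C_s$, whose sizes are non-decreasing in $a$. Then $E_s(a)\subseteq E_s(b)$ implies $a\le b$.

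A *coloring* $\chi$ of a language $L$ assigns a color $\chi(s)\in C_s$ to each $s\in L$. Put $M(\chi)=\bigcup_{s\in L}E_s(\chi(s))$. Then $R^{-1}[M(\chi)]=L$, and for a coloring $\chi'$ of $L'$,

$$M(\chi)\subseteq M(\chi')\quad\text{implies}\quad L\subseteq L'\ \text{ and }\ \chi(s)\le\chi'(s)\text{ for all }s\in L. \tag{5}$$

If $|C_s|\le|R(s)|$ for all $s$, we take the $E_s(a)$ to be singletons. Any class of sets $M(\chi)$ is then unambiguous.

*Proof of Theorem 1.* Let $C_s$ consist of the $\alpha(s)+9$ colors

$$0<1<\dots<\alpha(s)+4<\mathsf{odd}<\mathsf{even}<\mathsf{inf}<\mathsf{one}.$$

Let $\mathcal L$ be the given class. Since it is countable, we can choose pairwise distinct elements $z_L\in L$ for its infinite members $L$. We define a coloring $\chi_L$ of each $L\in\mathcal L$.

- If $L$ is a singleton, its element gets $\mathsf{one}$.
- If $L$ is infinite, $z_L$ gets $\mathsf{inf}$ and all other elements get $0$.
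- If $L=\{s_1<\dots<s_n\}$ with $n\ge2$, put $t=\lceil n/2\rceil$ and $j=\alpha(s_t)+2$. The median $s_t$ gets $\mathsf{odd}$ or $\mathsf{even}$, according to the parity of $n$. The elements below it get $0$. The $\lfloor n/2\rfloor$ elements above it get the successive letters of $p^{(j)}_{\lfloor n/2\rfloor}$.

In the last case the required word exists, since by (3)

$$\lfloor n/2\rfloor\le t\le s_t\le A(\alpha(s_t))\le F_{\omega^{j-1}}(1).$$

Its letters are at most $\alpha(s_t)+4$, so they are available at every $s>s_t$.

Let $\mathcal M=\{\,M(\chi_L)\mid L\in\mathcal L\,\}$, so that $R^{-1}[\mathcal M]=\mathcal L$. Put $K_L=L$ if $L$ is finite. If $L$ is infinite, let $K_L$ consist of $z_L$ and one other element of $L$. The set $D_L=M(\chi_L|K_L)$ is a finite subset of $M(\chi_L)$. By (i), it is enough to show that $D_L\subseteq M(\chi_{L'})$ implies $L'=L$. By (5), we may assume that $K_L\subseteq L'$ and that $\chi_L\le\chi_{L'}$ on $K_L$.

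If $L$ is a singleton, $\chi_{L'}$ takes the value $\mathsf{one}$, so $L'=L$. In the remaining cases $L'$ is not a singleton.

If $L$ is infinite, then $\chi_{L'}(z_L)=\mathsf{inf}$. Hence $L'$ is infinite with $z_{L'}=z_L$, and $L'=L$.

Finally, let $L$ have $n$ elements, where $2\le n<\infty$. At least two of them have a color other than $0$, so $L'$ is finite, say with $n'\ge n$ elements. The only element of $L'$ with color at least $\mathsf{odd}$ is its median. Thus $L$ and $L'$ have the same median, and their colorings use the same $j$. The elements above the median show that

$$p^{(j)}_{\lfloor n/2\rfloor}\preceq p^{(j)}_{\lfloor n'/2\rfloor},$$

whence $\lfloor n/2\rfloor=\lfloor n'/2\rfloor$. If $n'\ne n$, then $n$ is even and $n'$ is odd, and the colors of the median give $\mathsf{even}\le\mathsf{odd}$, which is false. So $n'=n$ and $L'=L$. ∎

*Proof of Theorem 2.* Choose $c_0\ge\max(4,m+1)$ such that $r(x,x)\le F_\omega(x)$ for all $x\ge c_0$, and let $n>A(c_0)$. Let $c$ be as in Lemma 4, and put

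$$d=\max(c,c_0),\qquad G=F_{\omega^{d-1}},\qquad N=G^{m+1}(d).$$

If $n\ge r(N,c)$, Lemma 4 gives $N$ words over at most $d$ letters, and Lemma 5 gives the absurdity $N<G^{m+1}(4)\le N$. So, using (2),

$$n<r(N,N)\le F_\omega(N)\le G^{m+2}(d)\le G^{d+1}(d)=F_{\omega^{d-1}+1}(d)\le A(d).$$

As $n>A(c_0)$, we must have $d=c$. Thus $\alpha(n)\le c$, which is the assertion in both cases. ∎

*Proof of Theorem 3.* Put $c=2^k-1$ in the case of $\mu$, and $c=k$ in the case of $\mu'$. Let $G=F_{\omega^{c-1}}$ and $t=\iota_{c-1}(N)$.

If $m$ mind changes suffice, then Lemmas 4 and 5, together with (3), give $N<G^{m+1}(4)\le G^{m+2}(1)$. Hence $m\ge t-2$.

For the upper bound, let $x\ge1$ and $\beta=\omega^{\omega^{c-2}\cdot(x+1)}$. Then $\|\beta\|=x+2$ and $H_\beta(x)=G(x)$. Lemma 6 provides a bad sequence over $0<\dots<c-1$ with one word of each length $n$ in the range

$$8(x+2)\le n<8(G(x)+2).$$

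Use these sequences for $x=G^i(1)$, $0\le i<t$, and take arbitrary words of lengths $1,\dots,23$. This yields a word $p_n$ of every length $n\le N$, and no chain has more than $t+23$ words.

Take a disjoint $R$ with $|R(s)|=k$ for all $s$, and let $C_s=\{0,\dots,c-1\}$. Color the elements of each $n$-element set, in increasing order, with the letters of $p_n$. By (5), a strictly increasing chain of the resulting sets $M(\chi)$ gives a chain of words of the same length. By (iii), $t+22$ mind changes suffice. ∎

Three examples complete the picture. The first shows that Theorem 2 depends on the bound $m$ being fixed in advance.

**Example 8** Take Kanazawa's own relation $R(s)=\{2s,2s+1\}$, and let $\mathcal L$ be any countable class of languages. With $z_L$ as in the proof of Theorem 1, put

$$M_L=\begin{cases}\{\,2s\mid s\in L\,\}\cup\{2\max L+1\}&\text{if $L$ is finite,}\\ \{\,2s+1\mid s\in L\,\}\cup\{2z_L\}&\text{if $L$ is infinite.}\end{cases}$$

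Then $R^{-1}[M_L]=L$. Every $M_L$ contains both an even and an odd number. If it contains $2x$ and $2y+1$, then either $L$ is finite with maximum $y$, or $L$ is infinite with $z_L=x$. So at most $2^{y-1}+1$ candidates remain once such a pair has been read.

The learner waits for such a pair. It then conjectures a minimal consistent candidate, and replaces it by another only when it is refuted. This learner identifies the class, and it can announce a finite bound on its mind changes together with its first conjecture. Thus, under Kanazawa's relation, *every* countable class is the inverse image of a class with the ordinal mind change bound $\omega$ of Freivalds and Smith (1993), computability aside. By Theorem 2, no finite bound can replace $\omega$ when $\mathcal L$ contains all finite languages.[3] ▪▪▪

[3] If all members of $\mathcal L$ are infinite, the single item $2z_L$ determines $L$, and no mind change is needed. No novelty is claimed for this case, which is the setting of Charikar, Kleinberg and Pabbaraju (2026a).

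**Example 9** We have $\mu(2,N)=0$ if and only if $N\le6$. Write $a,b,\top$ for the letters $\{1\},\{2\},\{1,2\}$ of $Q_2$. The sequence

$$\top,\quad ab,\quad bba,\quad baaa,\quad aaaaa,\quad bbbbbb$$

is bad. Give the elements of each $n$-element set the analyses named by the $n$-th word. No member of the resulting class contains another, so $\mu(2,6)=0$.

By Lemma 4, it remains to exclude a bad sequence $p_1,\dots,p_7$ with $|p_i|=i$. If $p_1\ne\top$, the later words use a single letter and $p_2\preceq p_3$. So $p_1=\top$, and by symmetry $p_2$ is $ab$ or $aa$.

- If $p_2=ab$, then $p_3=b^ia^{3-i}$ for some $i$. The later words are of the form $b^ua^v$ with $u<i$ or $v<3-i$.
- If $p_2=aa$, then $p_3=b^iab^{2-i}$ for some $i$, since $bbb$ would leave no choice for $p_4$. The later words are in $b^*$, or of the form $b^uab^v$ with $u<i$ or $v<2-i$.

In both cases the later words lie in three sets that are linearly ordered by $\preceq$, so there are at most three of them.

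By contrast, $Q_3$ has seven letters. Lemma 7 with $j=4$, together with (5) and (iii), gives $\mu(3,N)=0$ for all $N\le F_{\omega^3}(1)$. Yet $\mu(3,N)$ tends to infinity, by Theorem 3. Friedman (2001) found a similar jump between two and three letters in another problem about subsequences. ▪▪▪

**Example 10** For the class of all non-empty context-free languages over $\Sigma$, Theorem 1 holds effectively. Identify $\mathbf S$ with $\Sigma^*$, let $\#$ be a new symbol, and put

$$R(s)=\{\,s\#^i\mid 1\le i\le\lceil\log_2(\alpha(s)+10)\rceil\,\},\qquad E_s(0)=\{s\#\}.$$

Enumerate the grammars that generate non-empty languages. One can decide whether a grammar generates a finite language, and list that language if it does. Otherwise, let $z$ be the first generated string not chosen for an earlier grammar. Two grammars for the same infinite language then yield different members of $\mathcal M$. This does no harm, since the proof recognizes each infinite member by its own $z$.

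The class $\mathcal M$ is uniformly recursive, and the finite sets $D_L$ can be computed from the grammars. An algorithm therefore identifies $\mathcal M$ with no mind change, by searching for a set $D_L$ among its data. Each member of $\mathcal M$ is finite or differs finitely from some $L\#$, so it is itself context-free. By Theorem 2, for large $n$ the largest number of analyses among the first $n$ strings cannot be lowered by more than one, even for non-computable learners with any fixed number of mind changes. ▪▪▪
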